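# The Exact Exponent of the Weight Blow-up in Minimizing Weighted Automata under Sign Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially-observable deterministic weighted automaton reveals only an interval that contains the value of a word. Michaliszyn and Otop showed that minimizing the number of states of such an automaton can turn weights −1, 0, 1 into exponential ones, when the observations are fixed to be *negative*, *zero* and *positive*. We determine the worst case in that setting. For $n$ states and $\sigma\ge2$ letters it is $n^{(2-2/\sigma+o(1))n}$. Thus the blow-up is superexponential already for two letters, and it is at most $n^{(2+o(1))n}$ over any alphabet. Weights $n^{\Omega(n)}$ can remain necessary when the number of states may exceed the minimum by any fixed factor. For any other fixed set of observations and a fixed alphabet, weights $n^{O(n)}$ suffice.

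## 1 Introduction

Weighted automata describe quantitative properties of systems, such as the cost of an execution. The author of a specification often knows which costs are acceptable without knowing their exact values. Partially-observable deterministic weighted automata (PODWA), introduced by Michaliszyn and Otop [7], model this situation. Two such automata are equivalent if they agree on the interval into which the value of each word falls.

This equivalence allows an automaton to move information from its states into its weights. As a result, an automaton with few states may need large weights, even if it is equivalent to one with weights −1, 0, 1. An exponential example is given in [7, Theorem 2] as an obstacle to learning minimal automata. No upper bound accompanies it.

In this paper, we ask how far that example can be improved, and we answer the question up to lower-order terms in the exponent.

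### 1.1 The framework

We work in the setting of [7, Theorem 2]. The input automaton has *unit* weights −1, 0, 1, and the observations are
$$S_0=\{(-\infty,0),\ [0,0],\ (0,+\infty)\}.$$
Minimization keeps the observations fixed and looks for an equivalent automaton with the fewest states.

Minimal automata are not unique, so we consider the one with the smallest weights. Let $W_\sigma(n)$ be the least $W$ such that every input with at most $n$ states and $\sigma$ letters has *some* minimal equivalent automaton with weights in $[-W,W]$. The example of [7] gives $W_3(n)\ge 2^{\Omega(n)}$.

### 1.2 Results

The main result is that, uniformly for all $\sigma\ge2$,
$$W_\sigma(n)=n^{(2-2/\sigma+o(1))\,n}.$$
For the three letters used in [7], the worst case is therefore $n^{(4/3+o(1))n}$. In more detail, for unit-weight inputs with observations $S_0$ we show that:

- there are inputs for which all minimal automata have a weight of magnitude at least $n^{(2-2/\sigma-o(1))n}$ (Theorem 1),
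- for every constant $\rho$, there are two-letter inputs for which weights $n^{\Omega(n)}$ are needed even with $\rho$ times the minimal number of states (Theorem 2), and
- every equivalent automaton with $k\le n$ states can be given weights of magnitude at most $n^{(2-2/\sigma)k+1}2^{O(k\sqrt{\log n})}$ without changing its transitions (Theorem 3).

The last bound improves to $2^{O(k)}$ if all cycles of the equivalent automaton have weight zero, as they do in the example of [7]. Hence no example of that kind is superexponential. We also give a coarser bound $n^{O(\sigma k)}$ for any fixed set of observations (Proposition 1).

### 1.3 Related work

The closest work is [7], which supplies the model, the exponential example, and the question of how large the weights on a given transition structure have to be. We know of no later improvement of that example.

Threshold gates with $n$ inputs can require weights $n^{\Theta(n)}$, as shown by Håstad [5] and by Alon and Vũ [1]. Those bounds concern a fixed list of variables. In our problem the transition structure is chosen by the minimizer, and the same function must also have a small automaton with unit weights. Our lower bound uses divisibility instead of ill-conditioned matrices.

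Reweighting a graph while preserving its shortest paths can require exponential weights [2, 9]. Upper bounds for that problem use sparse linear systems over potentials [10], as does ours. The idea of replacing numbers by smaller ones that preserve the signs of all short linear forms is known from Frank and Tardos [3], and bounding weights by determinants is classical. The additional work here is to handle runs of unbounded length and to find the exact contribution of cycles.

## 2 Preliminaries

A *deterministic weighted automaton* (DWA) has a finite alphabet $\Sigma$ of size $\sigma$, a finite set of states $Q$, an initial state, a total transition function $Q\times\Sigma\to Q$, and an integer weight on each transition. The *value* $\mathcal A(u)$ of a word $u$ is the sum of the weights on its run. The empty word has value 0. We write $\|\mathcal A\|$ for the largest absolute value of a weight, and call $\mathcal A$ *unit* if $\|\mathcal A\|\le1$.

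A PODWA is a pair $(\mathcal A,S)$, where $S$ is a partition of $\mathbb Z$ into finitely many intervals. The PODWA $(\mathcal A,S)$ and $(\mathcal B,S)$ are *equivalent* if $\mathcal A(u)$ and $\mathcal B(u)$ lie in the same interval for every non-empty $u$. We write $\mathcal A\equiv\mathcal B$ for equivalence under $S_0$, that is, when $\operatorname{sgn}\mathcal A(u)=\operatorname{sgn}\mathcal B(u)$ for all $u$. We call $\mathcal B$ *minimal for* $\mathcal A$ if it has the fewest states among all DWA with $\mathcal B\equiv\mathcal A$.

An *$a$-cycle* is a simple cycle whose transitions are all labeled by the letter $a$. By determinism, distinct $a$-cycles are disjoint. A *component* is a strongly connected component. Logarithms are binary.

## 3 Large weights

Our automaton reads a number $i\le r$, walks around a long cycle, and leaves the cycle through an exit marked by a prime $p$. Its value then reaches zero after exactly $ip$ more letters.

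The unit automaton remembers $i$ in its state, and one clock serves all the primes. A smaller automaton has to keep $i$ in its value, for example as $iG$, and then count down in steps of $G/p$. This makes $G$ divisible by all the primes. An automaton can avoid divisibility by counting down in uneven steps, but we show that this costs too many states.

### 3.1 The construction

Let $n$ be large, $\sigma\ge2$ and $2\le r\le\log n$. The alphabet contains $a$ and $b$, and the letters other than $a$ are *exit letters*. Put
$$d=\lfloor n/\log^2n\rfloor,\qquad L=2rd,$$
and let $H$ be the largest prime with $r+rH+L+1\le n$. By the prime number theorem, $rH=(1-o(1))n$ and $d=o(H)$, uniformly in $r$.

Fix $m$ with $1\le m\le\min\{n,(\sigma-1)(H-2d)\}$. The interval $(d^2/2,d^2)$ contains $\Omega(n^2/\log^5n)$ primes. So we can choose from it a set $\Pi$ of $m$ primes, any two of which differ by at least $\log n$. All of them exceed $n$.

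*Placing the primes.* The *height* of $p\in\Pi$ is $\lfloor p/d\rfloor\in\{1,\dots,d-1\}$. Let $m_h$ be the number of primes in $\Pi$ of height $h$. List $h=0,\dots,d-1$ in order, writing each $h$ exactly $1+\lfloor m_h/(\sigma-1)\rfloor$ times, and then append $d-2,\dots,0$. The list has length at most $2d+m/(\sigma-1)\le H$. Pad it with zeros to obtain $(h_j)_{j\in\mathbb Z_H}$. Then $h_0=0$ and $|h_{j+1}-h_j|\le1$ cyclically.

An *exit* is a pair consisting of a position $j\in\mathbb Z_H$ and an exit letter. Give each prime its own exit, at a position $j$ such that $h_j$ is its height, and use at least one exit with the letter $b$. The remaining exits, including all those at position 0, are *empty*.

*The clock.* Let $f(T)=\lfloor T/L\rfloor+\lceil T/L\rceil$ for $T\in\mathbb Z$. We have
$$\operatorname{sgn}f(T)=\operatorname{sgn}T,\qquad |f(T)-2T/L|<1.$$
Moreover, $f(T-1)-f(T)\in\{-1,0\}$, and this difference depends only on $T \bmod L$.

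*The automaton.* The DWA $\mathcal A$ has entry states $e_1,\dots,e_r$, of which $e_1$ is initial, states $(i,j)\in\{1,\dots,r\}\times\mathbb Z_H$, clock states $\mathbb Z_L$, and a sink. Put $z(i,j)=\lfloor ih_j/r\rfloor+1$. The transitions are as follows.

| From | Letter | To | Weight |
|---|---|---|---|
| $e_i$ | $a$ | $e_{\min(i+1,r)}$ | $0$ |
| $e_i$ | any exit letter | $(i,0)$ | $1$ |
| $(i,j)$ | $a$ | $(i,j+1)$ | $z(i,j+1)-z(i,j)$ |
| $(i,j)$ | exit of a prime $p$ | clock state $ip \bmod L$ | $f(ip)-z(i,j)$ |
| $(i,j)$ | empty exit | sink | $0$ |
| clock state $T$ | any | clock state $T-1$ | $f(T-1)-f(T)$ |
| sink | any | sink | $0$ |

This automaton has at most $n$ states, and it is unit. For the third row, this follows from $i\le r$ and $|h_{j+1}-h_j|\le1$. For the fourth, both $z(i,j)$ and $2ip/L=ip/(rd)$ lie in $[ih_j/r,\ ih_j/r+1]$. Hence the integer $f(ip)-z(i,j)$ has absolute value less than 2.

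A word ending in $(i,j)$ has value $z(i,j)>0$, and a word ending in the sink is also positive. A word that leaves $(i,j)$ by the exit of $p$ and has $t$ further letters has value $f(ip-t)$, so
$$\text{its sign is }\operatorname{sgn}(ip-t).\tag{1}$$

**Lemma 1.** *Some DWA equivalent to $\mathcal A$ has $r+H+m+1$ states.*

*Proof.* Let $G=\prod_{p\in\Pi}p$. Keep the entry states and the sink, and use one state for each position and one for each prime. Exit letters lead from $e_i$ to position 0 with weight $iG$. From a position, $a$ leads to the next position, the exit of $p$ leads to the state of $p$, and empty exits lead to the sink, all with weight 0. The state of $p$ loops on every letter with weight $-G/p$. The word in (1) now has value $(ip-t)G/p$, and all other words keep their signs as well. ∎

Next we consider an arbitrary equivalent automaton. For $1\le i\le r$ and $0\le j<H$, let $u_{i,j}=a^{i-1}ba^j$. This word leads to $(i,j)$ in $\mathcal A$.

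**Lemma 2.** *Let $\mathcal B\equiv\mathcal A$. If $j\ne j'$, then $u_{i,j}$ and $u_{i',j'}$ reach different states of $\mathcal B$. No word $u_{i,j}$ reaches a state on a negative $a$-cycle.*

*Proof.* Let $F$ be the set of positions whose $b$-exit is empty. It is a non-empty proper subset of $\mathbb Z_H$. Since $H$ is prime, $F-j$ and $F-j'$ are distinct sets of equal size, so neither contains the other.

Take $t\in(F-j)\setminus(F-j')$. The suffix $a^tba^{rd^2}$ makes $u_{i,j}$ positive and $u_{i',j'}$ negative. If the two words reached the same state, we would have $\mathcal B(u_{i,j})>\mathcal B(u_{i',j'})$. By symmetry we would also have the opposite inequality, a contradiction.

The second claim holds because $u_{i,j}a^t$ is positive for all $t$. ∎

**Lemma 3.** *Let $\mathcal B\equiv\mathcal A$ have at most $n$ states. Suppose that, for some $j$ and some set $J$ with $|J|\ge2$, all words $u_{i,j}$ with $i\in J$ reach the same state. For $i<i'$ in $J$ put $\Delta_{i,i'}=\mathcal B(u_{i',j})-\mathcal B(u_{i,j})$. Then $0<\Delta_{i,i'}\le2n\|\mathcal B\|$. Moreover, each $p\in\Pi$ can be assigned a negative $a$-cycle $C_p$ of $\mathcal B$ so that:*

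1. *if $C_p=C_{p'}$, then $|p-p'|<|C_p|$;*
2. *if $i\equiv i'\pmod{|C_p|}$, then $p$ divides $\Delta_{i,i'}$.*

*Proof.* Let $v_p$ be a word that walks from position $j$ to the exit of $p$ and takes it. Let $C_p$ be the $a$-cycle that $\mathcal B$ enters from the common state on $v_paaa\cdots$. Denote its length by $\ell$ and its weight by $-Y$.

Fix $i<i'$ in $J$. Since $ip>n$, the word $u_{i,j}v_pa^{ip}$ ends on $C_p$. By (1), its value is zero, and the value is negative $\ell$ letters later. Thus $Y>0$.

The word $u_{i',j}v_pa^{ip+t\ell}$ has value $\Delta_{i,i'}-tY$. So (1) gives
$$\operatorname{sgn}(\Delta_{i,i'}-tY)=\operatorname{sgn}\big((i'-i)p-t\ell\big)\quad\text{for all }t\ge0.$$
Taking $t=0$ shows that $\Delta_{i,i'}>0$. The upper bound on $\Delta_{i,i'}$ holds because $u_{i,j}$ and $u_{i',j}$ have length at most $n$.

Comparing the least $t$ for which each side is non-positive gives $\lceil\Delta_{i,i'}/Y\rceil=\lceil(i'-i)p/\ell\rceil$. The left side depends on $p$ only through $C_p$, which proves item 1. If $\ell$ divides $i'-i$, then $t=(i'-i)p/\ell$ is a multiple of $p$ and $\Delta_{i,i'}=tY$, which proves item 2. ∎

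We say that $C_p$ *serves* $p$.

### 3.2 Minimization

We take almost as many primes as we can while keeping the automaton of Lemma 1 below $rH$ states. A minimal automaton then has about one state per prime available for counting down, so almost all the cycles $C_p$ are self-loops.

**Theorem 1.** *For every $\sigma\ge2$ and all large $n$, there is a unit DWA $\mathcal A$ with at most $n$ states and $\sigma$ letters such that every $\mathcal B$ minimal for $\mathcal A$ satisfies $\|\mathcal B\|\ge n^{(2-2/\sigma-o(1))n}$. The $o(1)$ term is uniform in $\sigma$.*

*Proof.* Take $r=\min\{\sigma,\lfloor\log n\rfloor\}$ and $m=(r-1)(H-2d)$. Then $m=(1-1/\sigma-o(1))n$. By Lemma 1, the number of states of a minimal $\mathcal B$ is at most
$$r+H+m+1=rH-2d(r-1)+r+1<rH.$$
So two of the words $u_{i,j}$ reach the same state, and by Lemma 2 they have the same $j$. Apply Lemma 3 to this pair, and let $\Delta$ be the difference of their values.

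By Lemma 2, at least $H$ states lie outside all the cycles $C_p$. These cycles therefore cover at most $m+r+1$ states. The primes are odd, so a cycle of length $\ell$ serves at most $\lceil\ell/2\rceil$ of them. For $\ell\ge2$ this is at most $2\ell/3$.

If $m'$ primes are served by cycles of length at least 2, then
$$(m-m')+\tfrac32m'\le m+r+1,$$
and hence $m'\le2r+2$. Every other prime is served by a self-loop and so divides $\Delta$. Therefore
$$2n\|\mathcal B\|\ge\Delta\ge(d^2/2)^{m-2r-2}=n^{(2-2/\sigma-o(1))n}.\qquad∎$$

### 3.3 Approximate minimization

With a larger $r$, an automaton of nearly minimal size has to keep many values of $i$ in one state. Avoiding divisibility then requires long cycles.

**Theorem 2.** *For every integer $\rho\ge1$ there is $\varepsilon>0$ with the following property. For all large $n$, there is a two-letter unit DWA $\mathcal A$ with at most $n$ states such that every $\mathcal B\equiv\mathcal A$ with at most $\rho$ times the minimal number of states satisfies $\|\mathcal B\|\ge n^{\varepsilon n}$.*

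*Proof.* Take $r=16\rho^2$ and $m=H-2d$. By Lemma 1 the minimum is at most $2H$, so $\mathcal B$ has at most $2\rho H\le n$ states. By Lemma 2, for some $j$ the words $u_{1,j},\dots,u_{r,j}$ reach at most $2\rho$ states. Thus Lemma 3 applies with $|J|\ge8\rho$.

For large $n$, a cycle of length $\ell\ge8\rho$ serves at most $\ell/\log n+1\le\ell/(4\rho)$ primes. All such cycles together serve at most $H/2$ primes.

Each remaining prime $p$ has $|C_p|<|J|$. Two elements of $J$ are then congruent modulo $|C_p|$, and $p$ divides their $\Delta_{i,i'}$. Hence one of the numbers $\Delta_{i,i'}$ has at least $(H/2-2d)/r^2=\Omega(n)$ distinct prime factors, each greater than $n$. The claim follows from $0<\Delta_{i,i'}\le2n\|\mathcal B\|$. ∎

## 4 Weight synthesis

We now show that the exponent in Theorem 1 is optimal. The argument does not use minimality.

**Theorem 3.** *Let $\mathcal A$ be a unit DWA with at most $n$ states and $\sigma$ letters, where $n,\sigma\ge2$. Let $\mathcal B\equiv\mathcal A$ have $k\le n$ states. Changing only the weights of $\mathcal B$, one can obtain $\mathcal B'\equiv\mathcal A$ with*
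$$\|\mathcal B'\|\le n^{(2-2/\sigma)k+1}\,2^{O(k\sqrt{\log n})}.$$
*If all cycles of $\mathcal B$ have weight zero, one can obtain $\|\mathcal B'\|\le2^{O(k)}$. The implied constants are absolute.*

We may assume that all states of $\mathcal B$ are reachable. Unless stated otherwise, states, runs and cycles refer to $\mathcal B$.

Since $\mathcal A$ is unit, the value along a run cannot change between positive and negative without being exactly zero on the way. So a positive value can be measured by following a fixed descending path until the value is zero. This expresses all relevant values through at most $3k$ parameters, whatever the alphabet. We round these parameters and then recover weights from them.

### 4.1 Rulers

Call a component *negative* if it contains a negative cycle. In each negative component that reaches no other negative component, choose a simple negative cycle $C$, called a *down-ruler*. Write $-Y_C$ for its weight.

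Choose a *base* state on $C$ such that every path along $C$ ending in the base has weight at most 0. To find one, traverse $C$ once from any state, and take the end of a non-empty prefix of least weight.

Let $Q^\downarrow$ be the set of states that can reach a negative cycle. For every state $q$ we define a path, the *descent* from $q$, and a *potential* $\pi(q)$.

- For each state of $Q^\downarrow$, fix one outgoing transition. On a down-ruler it is the transition of the ruler, and elsewhere it starts a path with the fewest transitions to a down-ruler. The descent from $q\in Q^\downarrow$ follows these transitions forever. It reaches the base of a ruler $C(q)$ in fewer than $k$ steps, and $-\pi(q)$ is its weight up to that first visit.
- For $q\notin Q^\downarrow$, let $-\pi(q)\le0$ be the least weight of a finite, possibly empty, path from $q$. The descent is a simple path of that weight.

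Applying the same definitions with all weights negated gives *up-rulers*, a set $Q^\uparrow$, and potentials $\pi'(q)$. Each statement below has a mirror image, which we use without repeating the proof.

**Lemma 4.** *Let $u$ reach $q\in Q^\downarrow$. Put $C=C(q)$ and $z=\max\{\mathcal A(u),0\}$. Then*
$$\mathcal B(u)-\pi(q)\le n(z+3n|C|)\,Y_C.$$

*Proof.* Extend $u$ along the descent to the base, obtaining $x$. Then $\mathcal B(x)=\mathcal B(u)-\pi(q)$ and $\mathcal A(x)\le z+n$. Let $y$ be the label of $C$, read from the base. It suffices to find $t\le n(z+3n|C|)$ with $\mathcal A(xy^t)\le0$.

There are $0\le t_0<t_1\le n$ such that $xy^{t_0}$ and $xy^{t_1}$ reach the same state of $\mathcal A$. Let $\gamma$ be the weight of the resulting loop in $\mathcal A$. The words $xy^t$ are negative for all large $t$. So if $\gamma\ge0$, then $t=t_0$ works. If $\gamma\le-1$, then $t=t_0+(t_1-t_0)(z+n+n|C|)$ works. ∎

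Let $K$ be a component containing a ruler. It contains at most one of each kind. Put $L_K=\operatorname{lcm}(1,\dots,|K|)$, which is at most $3^{|K|}$ [4]. The *unit* $g_K$ is the greatest common divisor of the absolute weights of the rulers in $K$, divided by $L_K$. It is a positive rational number.

**Lemma 5.** *Let $C$ be a ruler in $K$.*

1. *$Y_C/g_K$ is a positive integer not exceeding $9^{|K|}$.*
2. *If a simple cycle $D$ of the opposite sign and of absolute weight $Y_D$ can reach $C$, then $Y_D/g_K$ is a positive integer not exceeding $n|D|9^{|K|}$.*

*Proof.* Let $C$ be a down-ruler, and let $D$ be as in item 2. Consider words $w_j=xv^jy$ that reach $D$, traverse it $j$ times, and go on to the base of $C$. We have $\mathcal B(w_j)=\mathcal B(w_0)+jY_D$ and $\mathcal A(w_j)\le|xy|+j|D|$. Letting $j\to\infty$ in Lemma 4 gives $Y_D\le n|D|Y_C$.

For large $j$ the word $w_j$ is positive, and continuing it along $C$ gives value zero at some state of $C$. That state determines $\mathcal B(w_j)$ modulo $Y_C$. Among $|C|+1$ consecutive large $j$, two give the same state. Hence $Y_C$ divides $L_KY_D$, and so $Y_D/g_K$ is an integer.

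If $C$ is the only ruler in $K$, then $Y_C/g_K=L_K$. Otherwise, apply the divisibility just proved with $D$ the other ruler. It shows that $Y_C/\gcd(Y_C,Y_D)$ divides $L_K$, so $Y_C/g_K\le L_K^2$. This proves item 1. Together with $Y_D\le n|D|Y_C$, it gives the bound in item 2. ∎

### 4.2 Rounding

A *form* is an integer linear combination of the symbols $\pi(q)$, $\pi'(q)$ and $g_K$. Its *true value* is obtained by substituting the numbers defined above. In a form, $Y_C$ stands for the integer multiple of $g_K$ given by Lemma 5.

Put $T_K=9n^2|K|9^{|K|}$. A form is *short* if it is a sum of at most eight signed potentials and at most four terms $\tau g_K$ with $|\tau|\le T_K$.

Rounding each unit separately would cost a factor of about $n^2$ per unit. However, if one small component reaches another, their units are related by a ratio of integers of size about $n$. The number of unrelated components is limited by the number of letters. This is the source of the constant $2-2/\sigma$.

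**Lemma 6.** *There is an additive map $\varphi$ from forms to even integers such that, for every short form $F$, the number $\varphi(F)$ has the sign of the true value of $F$, and $|\varphi(F)|\le M$, where*
$$M=n^{(2-2/\sigma)k+1}\,2^{O(k\sqrt{\log n})}.$$
*If there are no rulers, one can take $M=2^{O(k)}$.*

*Proof.* Let $\lambda=\lceil\sqrt{\log n}\rceil$. A component containing a ruler is *small* if it has at most $\lambda$ states, and *large* otherwise. Join two small components by an edge if one reaches the other. The connected parts of the resulting graph are *clusters*. Let $V$ be the number of small components and $c$ the number of clusters.

*Counting clusters.* We claim that $c\le(\sigma-1)(k-V)+1$. If the initial state is in a small component, then $c=1$.

Otherwise, let $I$ be the set of states reachable by paths that avoid all small components. Then $|I|\le k-V$. At least $|I|-1$ transitions stay within $I$, so at most $(\sigma-1)|I|+1$ leave it. On a path from the initial state to a cluster, the first small component met belongs to that cluster. Thus each cluster is entered by a transition leaving $I$, and the claim follows.

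Combining $c\le V$ and the claim, with coefficients $1-2/\sigma$ and $2/\sigma$, gives
$$V+c\le(2-2/\sigma)k+1.\tag{2}$$

*One variable per cluster.* Suppose a small component $K$ reaches a small component $K'\ne K$. A ruler $D$ in $K$ and a ruler in $K'$ have opposite signs, by the choice of rulers. Lemma 5 gives $Y_D=\beta g_K=\alpha g_{K'}$ with positive integers $\alpha,\beta\le R$, where $R=n\lambda9^\lambda$.

By induction along a spanning tree, all units in a cluster of $v$ components are multiples $g_K=\kappa_K\gamma$ of one rational $\gamma$, with integers $1\le\kappa_K\le R^{v-1}$. Substitute these expressions into all short forms. At most $3k$ variables remain: the potentials, one variable per cluster, and the units of large components.

Each short form now has at most 12 non-zero coefficients. The coefficient of the $i$-th variable is bounded in absolute value by a number $N_i$, which is

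- $8$ for a potential,
- $n^{v+1}2^{O(\lambda v)}$ for a cluster of $v$ components, and
- $n^22^{O(|K|)}$ for a large component $K$.

There are at most $k/\lambda$ large components, so
$$\prod_iN_i\le n^{V+c+2k/\lambda}\,2^{O(\lambda k)}.\tag{3}$$
Without rulers, the product is $8^{2k}$.

*Solving the system.* For each short form $F$, impose $F\ge1$, $F=0$ or $F\le-1$, according to the sign of its true value. This finite system is satisfied by a positive multiple of the true values. It has full column rank, since a positive multiple of each variable is a short form. So its polyhedron has a vertex, which solves a non-singular square subsystem with right-hand sides in $\{-1,0,1\}$.

Multiply the vertex by the absolute value of the determinant of that subsystem. The result is an integer solution $(x_i)$ of the whole system. By Cramer's rule, $|x_i|$ is the absolute value of the determinant with column $i$ replaced by the right-hand side. Its rows have at most 13 non-zero entries, so its expansion has at most $13^{3k}$ non-zero terms. Hence
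$$N_i|x_i|\le13^{3k}\prod_jN_j.$$
Let $\varphi$ be evaluation at $(2x_i)$. On short forms it is bounded by $24\cdot13^{3k}\prod_jN_j$, and (2) and (3) finish the proof. ∎

### 4.3 The new weights

Let $u$ be a positive word reaching $q$. Call it *dead* if $q\notin Q^\downarrow$ and $\mathcal B(u)>\pi(q)$, and *live* otherwise. All extensions of a dead positive word are dead and positive.

If $u$ is live, follow the descent from $q$ until the value is zero for the first time. Suppose this happens in state $s$, after $t$ departures from the base of $C=C(q)$. Then $\mathcal B(u)$ is the true value of the form
$$E(u)=\pi(q)-\pi(s)+tY_C.$$
For $q\notin Q^\downarrow$ the last term is absent. If $t\ge1$, then
$$0\le\pi(s)<Y_C.\tag{4}$$
The first inequality follows from the choice of the base. The second holds because the value at the last departure from the base is $Y_C-\pi(s)$, and this value is still positive.

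Reaching zero takes at least $\mathcal A(u)$ letters. Therefore,
$$\text{if }\mathcal A(u)\ge k,\text{ then }u\text{ is live exactly when }q\in Q^\downarrow,\text{ and in that case }t\ge1.\tag{5}$$
Negative words are treated symmetrically. Words of value zero are live, with $E(u)=0$.

The number $t$ is unbounded, so $E(u)$ need not be short. Call a positive word $u$ *low* if $\mathcal B(u)\le\mathcal B(u_0)$ for some $u_0$ that reaches the same state and has $\mathcal A(u_0)\le5k$. Define low negative words symmetrically, and let words of value zero be low. All other words are *high*.

Let $u$ be low, let $a$ be any letter, and suppose that $v\in\{u,ua\}$ is positive and live. Then $\mathcal B(v)\le\mathcal B(v_0)$ for some $v_0$ that reaches the same state and has $\mathcal A(v_0)\le6n$. Lemma 4 and (4) give $t\le9n^2|C|$ for $v$. By Lemma 5 and symmetry,
$$\text{for }u\text{ low and }v\in\{u,ua\}\text{ live, }E(v)\text{ has at most two potentials and one term }\tau g_K,\text{ with }|\tau|\le T_K.\tag{6}$$

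The next lemma reduces high words to low ones.

**Lemma 7.** *Let $u$ be a high, positive, live word reaching $q$. There is a low live word $u_0$ reaching $q$, with $\mathcal A(u_0)>2k$, such that:*

1. *$\varphi(E(u))>\varphi(E(u_0))>0$;*
2. *for every letter $a$ leading from $q$ into $Q^\downarrow$,*
$$\varphi\big(E(ua)-E(u_0a)\big)=\varphi\big(E(u)-E(u_0)\big).$$

*Proof.* Since $u$ is high, $\mathcal A(u)>5k$, and so $q\in Q^\downarrow$ by (5). Some simple positive cycle $D$ can reach $q$. Otherwise, deleting cycles from the run of $u$ would give a word of length less than $k$ showing that $u$ is low.

Take words $w_j=xv^jy$ that traverse $D$ $j$ times and reach $q$, with $|x|,|v|,|y|\le k$. As $\mathcal B(w_j)\to\infty$, Lemma 4 gives $\mathcal A(w_j)\to\infty$. Also $\mathcal A(w_0)\le2k$ and $\mathcal A(w_{j+1})\le\mathcal A(w_j)+3k$. So some $u_0=w_j$ satisfies $2k<\mathcal A(u_0)\le5k$. This word is low and live, and $\Delta=\mathcal B(u)-\mathcal B(u_0)$ is positive because $u$ is high.

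*Item 1.* By (6), the form $E(u_0)$ is short, so $\varphi(E(u_0))>0$. By (4) and (5),
$$E(u)-E(u_0)=P+tY_C,$$
where $C=C(q)$, $t$ is an integer, and $P$ is a difference of two potentials with true value in $(-Y_C,Y_C)$. Since $\Delta>0$, we have $t\ge0$. If $t=0$, this form is short and has positive true value. If $t\ge1$, it is the sum of $P+Y_C$ and $t-1$ copies of $Y_C$, all short and with positive true value. In both cases its image under $\varphi$ is positive.

*Item 2.* Let $a$ lead to $q'\in Q^\downarrow$, and put $C'=C(q')$. By (4) and (5) again, $ua$ and $u_0a$ are live and
$$E(ua)-E(u_0a)=P'+t'Y_{C'},$$
where $P'$ is a difference of two potentials with true value in $(-Y_{C'},Y_{C'})$. This form also has true value $\Delta$.

Let $K$ and $K'$ be the components of $C$ and $C'$. The cycle $D$ reaches both rulers. By Lemma 5, $Y_D=\alpha g_K=\alpha'g_{K'}$ with positive integers $\alpha\le n^29^{|K|}$ and $\alpha'\le n^29^{|K'|}$. Put $\mu=\lfloor\Delta/Y_D\rfloor$ and define
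$$F=E(u)-E(u_0)-\mu\alpha g_K=P+\tau g_K,$$
$$F'=E(ua)-E(u_0a)-\mu\alpha'g_{K'}=P'+\tau'g_{K'}.$$
These forms have the same true value, which lies in $[0,Y_D)$. Hence $|\tau|g_K\le Y_D+Y_C$, which gives $|\tau|\le T_K$. In the same way, $|\tau'|\le T_{K'}$.

So $F-F'$ and $\alpha g_K-\alpha'g_{K'}$ are short forms of true value zero. The map $\varphi$ vanishes on both, and item 2 follows. ∎

*Proof of Theorem 3.* Consider a transition from $q$ to $q'$ over a letter $a$. We impose the following requirements on its new weight $x$. In the first two, $u$ ranges over the low live words reaching $q$.

- **(R1)** If $ua$ is live, then $x=\varphi(E(ua)-E(u))$.
- **(R2)** If $ua$ is dead and positive, then $x>\varphi(\pi(q')-E(u))$. If it is dead and negative, then $x<\varphi(-\pi'(q')-E(u))$.
- **(R3)** If $q\notin Q^\downarrow$, then $x\ge\varphi(\pi(q')-\pi(q))$. If $q\notin Q^\uparrow$, then $x\le\varphi(\pi'(q)-\pi'(q'))$.

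The old weight satisfies all these requirements when $\varphi$ is replaced by the true value. By (6), the forms occurring in them are short, and so are their pairwise differences. Thus there are finitely many such forms, and $\varphi$ orders them exactly as their true values do.

Since $\varphi$ takes even values, we can choose an integer $x$ that compares with each $\varphi(F)$ as the old weight compares with the true value of $F$. It can be taken equal to $\varphi(F)$ or $\varphi(F)\pm1$ for one of the forms, or to 0 if there are none. This defines $\mathcal B'$, with $\|\mathcal B'\|\le M+1$.

We show by induction on length that every word $u$, reaching a state $q$, satisfies
$$\begin{aligned}
\mathcal B'(u)&=\varphi(E(u))&&\text{if }u\text{ is live},\\
\mathcal B'(u)&>\varphi(\pi(q))&&\text{if }u\text{ is dead and positive},\\
\mathcal B'(u)&<-\varphi(\pi'(q))&&\text{if }u\text{ is dead and negative}.
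\end{aligned}$$
This holds for the empty word. For the step from $u$ to $ua$, use (R3) if $u$ is dead, and (R1) or (R2) if $u$ is low and live.

It remains to consider a high live word $u$, which by symmetry we take to be positive. Let $u_0$ be given by Lemma 7. Both $\mathcal A(ua)$ and $\mathcal A(u_0a)$ are at least $k$, so (5) applies to both words.

- If $q'\in Q^\downarrow$, both are live. Then (R1) for $u_0$ and item 2 of Lemma 7 give $\mathcal B'(ua)=\varphi(E(u))+x=\varphi(E(ua))$.
- If $q'\notin Q^\downarrow$, both are dead and positive. Then item 1 of Lemma 7 and (R2) for $u_0$ give $\mathcal B'(ua)>\varphi(E(u_0))+x>\varphi(\pi(q'))$.

Finally, we check the signs. For a live word $u$, the number $\varphi(E(u))$ has the sign of $\mathcal B(u)$, by (6) if $u$ is low and by Lemma 7 if it is high. Dead words keep their signs because $\varphi(\pi(q))\ge0$ for $q\notin Q^\downarrow$ and $\varphi(\pi'(q))\ge0$ for $q\notin Q^\uparrow$. Hence $\mathcal B'\equiv\mathcal A$. If all cycles have weight zero, there are no rulers and $M=2^{O(k)}$. ∎

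A minimal automaton for $\mathcal A$ has at most $n$ states, so Theorems 1 and 3 give the main result.

**Corollary 1.** *As $n\to\infty$, we have $W_\sigma(n)=n^{(2-2/\sigma+o(1))n}$, uniformly for $\sigma\ge2$.*

### 4.4 Other observations

The proof of Theorem 3 relies on observing the value zero. For other observations, a standard cycle decomposition gives a weaker bound. Over a fixed alphabet, it shows that changing the observations can improve Theorem 1 by at most a constant factor in the exponent.

**Proposition 1.** *Fix a set of observations $S$. Let $\mathcal A$ be a unit DWA with at most $n$ states and $\sigma$ letters, where $n\ge2$. If $(\mathcal B,S)$ is equivalent to $(\mathcal A,S)$ and $\mathcal B$ has $k\le n$ states, then its weights can be replaced by weights of magnitude $n^{O(\sigma k)}$, preserving equivalence.*

*Proof.* Let $N=nk$, and let all finite endpoints of intervals in $S$ lie in $[-e,e]$. Consider the run of a non-empty word in the product of $\mathcal A$ and $\mathcal B$. Its transitions split into a non-empty run of length at most $N^2+1$ that visits the same states, and a multiset of simple cycles. Any number of copies of these cycles can be inserted into the shorter run. Each cycle has $\mathcal A$-weight in $[-N,N]$.

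Remove the cycles of $\mathcal A$-weight zero. Then, as long as possible, remove bundles consisting of $y$ cycles of $\mathcal A$-weight $x>0$ and $x$ cycles of $\mathcal A$-weight $-y<0$. For one of the two signs, say negative, at most $N^2$ cycles remain. Now remove positive cycles one at a time, as long as the $\mathcal A$-value stays above $e$.

What is left is the run of a word $u$ of length $n^{O(1)}$, with the same observation $I\in S$ as the original word. Each removed piece, whether a cycle or a bundle, can be added to $u$ arbitrarily often without changing the observation. So the weights of $\mathcal B$ satisfy the following constraints:

- the value of $u$ lies in $I$;
- each piece has weight at least 0 if $I$ is bounded below, and at most 0 if $I$ is bounded above.

Conversely, any weights satisfying these constraints place the original word in $I$.

Taken over all words, the constraints form a finite system in $\sigma k$ variables, with integer entries of magnitude $n^{O(1)}$, and this system has an integer solution. An integer system $Ax\le b$ in $\nu$ variables that has an integer solution has one with entries of magnitude at most $(\nu+1)\Theta$, where $\Theta$ is the largest absolute value of a subdeterminant of $[A\ b]$ (see [6] and [8, Theorem 17.1]). Here $\Theta\le n^{O(\sigma k)}$, because each row has $\ell_1$-norm $n^{O(1)}$. ∎

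## 5 Conclusions

For unit-weight automata under fixed sign observations, the worst-case weight after state minimization is $n^{(2-2/\sigma+o(1))n}$ for every $\sigma\ge2$. A single weight can therefore need $\Theta(n\log n)$ bits, and allowing a constant factor more states does not reduce this order.

Both the divisibility argument and the matching upper bound use the observation $[0,0]$. For binary PODWA, which only distinguish positive from non-positive values, Proposition 1 applies, but the exact growth rate remains open.
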